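\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bmax}{\overline{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Simpler FPTAS for Routing Hybrid Vehicles under the Cycle Prevention Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schwan and Strehler gave a fully polynomial-time approximation scheme (FPTAS) for fuel-optimal routes of a hybrid vehicle with a bounded battery. We give a short, self-contained proof of their theorem. The setting is theirs: the consumption functions are continuous and monotone, they can be evaluated and inverted at unit cost, and two cycle prevention conditions hold. One observation about clipping the battery charge settles both feasibility and the removal of cycles. The algorithm fills a table by a single recursion and halves the unit of fuel until the destination drops out of the table. For rationally encoded instances, including piecewise linear and piecewise polynomial ones, the number of steps is polynomial in the input size and $1/\varepsilon$.
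\end{abstract}

\section{Introduction}

A hybrid vehicle can burn extra fuel on one road and spend the stored energy on another. The choice of a route is therefore tied to the control of the two engines. How close to the minimum fuel consumption $\Omega$ can one get in polynomial time? And how much machinery does this take?

Schwan and Strehler~\cite[Theorem~10]{SS} answered the first question. Under their two cycle prevention conditions, a feasible route with consumption at most $(1+\varepsilon)\Omega$ can be found in time polynomial in the input size and $1/\varepsilon$. Their scheme propagates sets of Pareto-optimal labels through $n-1$ Bellman--Ford rounds, where $n$ is the number of vertices. This serves as an approximate test within a binary search for $\Omega$. The search is started by a shortest path computation and a linear program, and $\Omega=0$ is recognized by a separate algorithm. The analysis rests on a theorem about cycles whose proof is omitted, and the analysis of the running time is deferred.

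In this paper, we prove the theorem with less. The only structural tool is the following observation. If a control strategy would push the charge out of its admissible range, then another strategy stops exactly at the boundary, and this costs extra fuel only at the lower boundary. It shows that rounding fuel upwards is harmless although the capacity is a hard constraint. By a telescoping sum, it also removes cycles. The algorithm is then one recursion, evaluated for smaller and smaller units of fuel. It needs no propagation rounds, no linear program and no two-sided search, and the same recursion handles $\Omega=0$.

For all continuous monotone consumption functions that satisfy the two conditions, we need $O(mn^2\varepsilon^{-2}(1+\log(M/\Omega)))$ steps in the unit-cost model of~\cite{SS}. Here $m$ is the number of edges and $M$ is any given upper bound on $\Omega>0$. The search in~\cite{SS} has to descend from $M$ to $\Omega$ as well. To bound this descent by the size of the input one has to fix an encoding of the functions, which is left open there. We prove such a bound for the rational encodings of Definition~\ref{def:rational}. No result of~\cite{SS} is used.

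\section{Related Work}

Our table follows the rounding and scaling method of Hassin~\cite{Hassin} for constrained shortest paths, as does the scheme in~\cite{SS}. Lorenz and Raz~\cite{LR} simplified this method. From them we take the idea of charging at least one unit for every edge, which makes the recursion acyclic. Edges that offer a range of trade-offs between two additive resources are treated by Lorenz, Orda, Raz and Shavitt~\cite{LORS}. Holzm\"uller~\cite{Holz} halves the scaling factor until a table of fixed size fails, in order to obtain bounds for a final run, and Goel et al.~\cite{Goel} refine the scale of delays in a similar way. None of these devices is new here. Our contribution is the clipping argument that makes them work with continuous controls and two hard battery bounds, together with a lower bound on a positive optimum.

For electric vehicles, capping the charge at the capacity is commonly part of the model, see Artmeier et al.~\cite{Artmeier}. In the model of~\cite{SS} overcharging is forbidden, so capping has to be justified. Plug-in hybrids with finitely many drive modes are studied in~\cite{Chau,Nejad}. Strehler, Merting and Schwan later published a journal article on electric and hybrid vehicles~\cite{SMS}. Its text was not available to us, and our comparisons refer to~\cite{SS}.

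\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges, and let $t\ne s$ be reachable from $s$. The battery has capacity $\Bmax$ and initial charge $B_0\in[0,\Bmax]$. Driving along $e\in E$ with \emph{strategy} $\alpha\in[0,1]$ consumes $c_{f,e}(\alpha)\ge0$ units of fuel and $c_{b,e}(\alpha)\in\R$ units of charge.

In~\cite{SS}, the parameter $\alpha$ runs through the Pareto-optimal strategies of an edge from least to most fuel, and the second cycle prevention condition presupposes derivatives. Of this we keep the standing assumption that
\[
\text{$c_{f,e}$ is continuous and non-decreasing, and $c_{b,e}$ is continuous and non-increasing.}
\]
Monotonicity cannot be dropped, see Remark~\ref{rem:monotone}.

\begin{definition}
A \emph{path} from $s$ is a sequence of steps $(e_1,\alpha_1),\dots,(e_r,\alpha_r)$ whose edges form a walk starting in $s$. Its \emph{fuel consumption} is $\sum_i c_{f,e_i}(\alpha_i)$. It is \emph{feasible} if all charges $B_i=B_{i-1}-c_{b,e_i}(\alpha_i)$ lie in $[0,\Bmax]$. The infimum of the fuel consumption over all feasible $s$-$t$-paths is denoted by $\Omega$.
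\end{definition}

Throughout, we also assume the two \emph{cycle prevention conditions} of~\cite{SS}.

\begin{description}
\item[Condition I.] Every edge $e$ has a strategy $\alpha_e^0$ with $c_{b,e}(\alpha_e^0)=0$.
\item[Condition II.] If a cycle, driven with any strategies, consumes $F$ units of fuel and changes the charge by $D\ne0$, then $F/|D|>-c_{f,e}'(\alpha)/c_{b,e}'(\alpha)$ for all $e\in E$ and all $\alpha$.
\end{description}

For piecewise defined functions, the finitely many break points are exempt from Condition~II. The denominator $c_{b,e}'$ is negative. So if $D>0$, then $c_{f,e}+\frac FD\,c_{b,e}$ has negative derivative, and
\begin{equation}\label{eq:rate}
c_{f,e}(\beta)-c_{f,e}(\alpha)\le\frac FD\,\bigl(c_{b,e}(\alpha)-c_{b,e}(\beta)\bigr)
\qquad\text{for all $e\in E$ and $\alpha\le\beta$.}
\end{equation}
In words, additional charge is nowhere more expensive than on the cycle. This is the only consequence of Condition~II that we use.

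\section{Clipping and Cycles}

For $x\in\R$, write $x^+=\max\{x,0\}$ and let $[x]$ be the point of $[0,\Bmax]$ nearest to $x$. Suppose a strategy would lead to the charge $x$. Then we can always arrive with $[x]$ instead.

\begin{lemma}[Clipping]\label{lem:clip}
Let $e\in E$, $a\in[0,\Bmax]$, $\alpha\in[0,1]$ and $x=a-c_{b,e}(\alpha)$. There is a strategy $\beta$ with $a-c_{b,e}(\beta)=[x]$ such that $\beta\le\alpha$ if $x\ge0$, and $\beta>\alpha$ if $x<0$. In particular, $\beta$ needs no more fuel than $\alpha$ if $x\ge0$.
\end{lemma}

\begin{proof}
If $x=[x]$, take $\beta=\alpha$. Otherwise, note that $\alpha_e^0$ leads to the charge $a$, that $\alpha$ leads to $x$, and that $[x]$ lies between $a$ and $x$. The intermediate value theorem yields $\beta$. The charge on arrival is non-decreasing in the strategy, so $\beta<\alpha$ if $x>\Bmax$ and $\beta>\alpha$ if $x<0$.
\end{proof}

To remove a cycle, we skip it and clip the rest of the path. The charge that we then have to make up is at most the charge gained on the cycle.

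\begin{lemma}\label{lem:cycles}
Some feasible $s$-$t$-path with fewer than $n$ edges has fuel consumption $\Omega$.
\end{lemma}

\begin{proof}
Let a feasible $s$-$t$-path $(e_1,\alpha_1),\dots,(e_r,\alpha_r)$ with charges $B_i$ repeat a vertex. Then some consecutive steps, ending with step $p$ say, form a simple cycle. Let it consume $F$ units of fuel and change the charge by $D$. Delete it. The remaining steps now start with the charge $a_p=B_p-D\in[0,\Bmax]$. For $i=p+1,\dots,r$ put
\[
x_i=a_{i-1}-c_{b,e_i}(\alpha_i),\qquad a_i=[x_i],\qquad h_i=(-x_i)^+,
\]
and replace $\alpha_i$ by the strategy $\beta_i$ of Lemma~\ref{lem:clip}. The new path is feasible. We have
\[
(B_{i-1}-a_{i-1})^+=(B_i-x_i)^+=(B_i-a_i)^++h_i .
\]
The second equality uses $B_i\in[0,\Bmax]$: both sides equal $B_i-x_i$ if $x_i<0$, both vanish if $x_i>\Bmax$, and otherwise $a_i=x_i$ and $h_i=0$. Summing over $i$ gives $\sum_i h_i\le D^+$.

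Steps with $h_i=0$ do not become more expensive. If $h_i>0$, then $D>0$, $\beta_i>\alpha_i$ and $c_{b,e_i}(\alpha_i)-c_{b,e_i}(\beta_i)=h_i$. By~\eqref{eq:rate}, such a step needs at most $Fh_i/D$ additional fuel. The total increase is thus at most $F$, which is what we saved on the cycle.

Repeating this, we see that $\Omega$ is the infimum over feasible paths without repeated vertices. These have finitely many edge sequences, and the feasible strategy vectors of each form a compact set. Hence the infimum is attained.
\end{proof}

\section{Complexity Considerations}

As in~\cite{SS}, an arithmetic operation or an operation on a consumption function counts as one step. We only need to evaluate these functions and to invert them. To invert means to find the largest $\alpha$ with $c_{f,e}(\alpha)\le x$, or the smallest $\alpha$ with $c_{b,e}(\alpha)=x$, if it exists. Denote the former by $\alpha_e(x)$. By monotonicity,
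\[
g_e(x):=c_{b,e}(\alpha_e(x))
\]
is the least battery consumption on $e$ with at most $x$ units of fuel. We set $g_e(x)=\infty$ if $x<c_{f,e}(0)$.

The rest of this section is not needed for the approximation guarantee. Its purpose is to relate $\Omega$ to the size of the input. Since strategies vary continuously, a positive optimum may be much smaller than every non-zero number in the input.

\begin{definition}\label{def:rational}
An instance is \emph{rationally encoded} if $B_0$ and $\Bmax$ are given as rational numbers and one of the following holds.
\begin{enumerate}
\item[(a)] Evaluation and inversion map rational arguments to rational numbers whose length is bounded by a fixed polynomial in the input size and the length of the argument.
\item[(b)] The consumption functions are piecewise polynomial, given by the lists of all their break points and coefficients, and these are rational.
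\end{enumerate}
\end{definition}

Linear and piecewise linear functions with rational data fall under both cases.

\begin{lemma}\label{lem:gap}
For a rationally encoded instance with $\Omega>0$, the number $\log(1/\Omega)$ is bounded above by a polynomial in the input size.
\end{lemma}

\begin{proof}
Let $E_0$ be the set of edges with $c_{f,e}(0)=0$, and let $z_e=\alpha_e(0)$ for $e\in E_0$. In case~(b), $z_e$ is an end point of a piece, because a polynomial that vanishes on an interval is zero. So in both cases $B_0$, $\Bmax$ and the numbers $g_e(0)$, $e\in E_0$, have a common denominator $N$ of polynomial length. Put $\eta=1/(nN)$ and take the path of Lemma~\ref{lem:cycles}.

Suppose that all its steps satisfy $e_i\in E_0$ and $c_{b,e_i}(\alpha_i)\ge g_{e_i}(0)-\eta$. Define $a_0=B_0$ and $a_i=\min\{\Bmax,a_{i-1}-g_{e_i}(0)\}$. By induction, $a_i$ is a multiple of $1/N$ and $a_i\ge B_i-i\eta>-1/N$. Thus $a_i\ge0$. Lemma~\ref{lem:clip}, applied to the strategies $z_{e_i}$, realizes these charges without fuel, contrary to $\Omega>0$.

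So some step $(e,\alpha)$ violates the supposition. If $e\notin E_0$, then $\Omega\ge c_{f,e}(0)>0$. Otherwise the smallest solution $y$ of $c_{b,e}(y)=g_e(0)-\eta$ satisfies $z_e<y<\alpha$, and $\Omega\ge c_{f,e}(y)>0$. In case~(b), we replace $y$ by $z_e+\eta/L\in(z_e,y]$, where $L$ is an integer Lipschitz constant of $c_{b,e}$ of polynomial length. In every case, $\Omega$ is at least a positive rational number of polynomial length.
\end{proof}

\begin{remark}\label{rem:monotone}
Without monotonicity, it is $\mathcal{NP}$-hard to decide whether $\Omega=0$, even under Conditions I and II. Hence no approximation scheme exists in that case unless $\mathcal P=\mathcal{NP}$. Indeed, let $w_1,\dots,w_r$ and $T$ be a \textsc{Subset Sum} instance in positive integers. Use edges with $c_f(\alpha)=\alpha$ and $c_b(\alpha)=w(1-\alpha)$. Put $r$ pairs of parallel edges in series, the $i$-th pair with $w=0$ and $w=-w_i$, and append one edge with $w=T$. For $B_0=0$ and $\Bmax=T$, a feasible path without fuel exists exactly if some subset has sum $T$.
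\end{remark}

\section{Constructing the FPTAS}

We may assume $0<\varepsilon\le1$. Put $q=\lceil 2n/\varepsilon\rceil$ and $K=q+n\le2q$. Fuel is handed out in units of size $\delta\ge0$, and every edge takes at least one unit. For each vertex $v$ and each number $k$ of units we store one charge $b_k(v)$. Let $b_0(s)=B_0$ and $b_0(v)=-\infty$ for $v\ne s$. For $k\ge1$, let $b_k(v)$ be the largest non-negative number among
\begin{equation}\label{eq:table}
\min\bigl\{\Bmax,\;b_{k-j}(u)-g_e(j\delta)\bigr\},\qquad e=(u,v)\in E,\quad 1\le j\le k,
\end{equation}
and let $b_k(v)=-\infty$ if there is none.

A \emph{run} with unit $\delta$ computes the rows $k=1,\dots,K$ in this order, which takes $O(mK^2)$ steps. It \emph{succeeds} if $b_k(t)\ge0$ for some $k\le K$. In this case it traces back the entry $b_k(t)\ge0$ with the least $k$ and returns the resulting path.

\begin{lemma}\label{lem:run}
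The run with unit $\delta\ge0$ succeeds if $\Omega\le q\delta$. Whenever it succeeds, it returns a feasible $s$-$t$-path with fuel consumption at most $\min\{K\delta,\ \Omega+n\delta\}$.
\end{lemma}

\begin{proof}
Every entry $b_k(v)\ge0$ is the final charge of a feasible $s$-$v$-path with fuel consumption at most $k\delta$. This follows by induction on $k$: if $e=(u,v)$ and $j$ attain the maximum in~\eqref{eq:table}, extend the path for $b_{k-j}(u)$ by $e$ with the strategy $\alpha_e(j\delta)$, clipped by Lemma~\ref{lem:clip}. The unclipped charge is non-negative, so this step needs at most $j\delta$ fuel. This describes the trace-back and proves the bound $K\delta$. If $\delta=0<\Omega$, the run therefore fails, and nothing remains to be shown.

In all other cases, take the path of Lemma~\ref{lem:cycles}, with vertices $s=v_0,\dots,v_r=t$. Let $j_i$ be the least positive integer with $c_{f,e_i}(\alpha_i)\le j_i\delta$, and let $k_i=j_1+\dots+j_i$. Then $k_r\le\Omega/\delta+n$, where $0/0$ is read as $0$. We claim that $b_{k_i}(v_i)\ge B_i$ for all $i$. This holds for $i=0$, and if it holds for $i-1$, then
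\[
\min\bigl\{\Bmax,\;b_{k_{i-1}}(v_{i-1})-g_{e_i}(j_i\delta)\bigr\}
\ge\min\bigl\{\Bmax,\;B_{i-1}-c_{b,e_i}(\alpha_i)\bigr\}=B_i\ge0 .
\]
Hence the least $k$ with $b_k(t)\ge0$ is at most $\Omega/\delta+n$. This gives $k\delta\le\Omega+n\delta$, and it gives $k\le K$ if $\Omega\le q\delta$.
\end{proof}

We do not have to locate $\Omega$, because a failed run certifies that the preceding run was accurate enough. Let $M\ge\Omega$. By Condition~I, $M=\sum_{e\in E}c_{f,e}(1)$ will always do. The whole algorithm reads as follows.

\begin{enumerate}
\item Make a run with $\delta=0$. If it succeeds, output its path.
\item Otherwise make runs with $\delta=\frac Mq,\frac M{2q},\frac M{4q},\dots$ until one fails, and output the path of the last successful run.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the consumption functions be continuous and monotone as in Section~\ref{sec:prelim}, let Conditions I and II hold, and let $0<\varepsilon\le1$. The algorithm finds a feasible $s$-$t$-path with fuel consumption at most $(1+\varepsilon)\Omega$. It takes $O(mn^2/\varepsilon^2)$ steps if $\Omega=0$, and
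\[
O\Bigl(\frac{mn^2}{\varepsilon^2}\Bigl(1+\log\frac M\Omega\Bigr)\Bigr)
\]
steps otherwise. For rationally encoded instances and $M=\sum_e c_{f,e}(1)$, this is polynomial in the size of the input and $1/\varepsilon$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:run} throughout. The run with $\delta=0$ succeeds exactly if $\Omega=0$, and then its path is optimal. Let $\Omega>0$. The run with $\delta=M/q$ succeeds. A run fails as soon as $K\delta<\Omega$. Since $K\le2q$, the second stage makes at most $3+\log_2(M/\Omega)$ runs.

Let $\delta$ be the last successful unit. The run with $\delta/2$ failed, so $\Omega>q\delta/2\ge n\delta/\varepsilon$. The output therefore consumes at most
\[
\Omega+n\delta<(1+\varepsilon)\Omega
\]
units of fuel. The last assertion follows from Lemma~\ref{lem:gap}, as $M$ has polynomial length.
\end{proof}

For piecewise linear functions with rational data, the number of bit operations is polynomial too. Every finite table entry equals $B_0$ or $\Bmax$ minus a sum of at most $K$ values $g_e(j\delta)$, and each of these is a rational number of polynomial length.

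\section{Conclusions and Future Work}

For continuous monotone consumption functions under the two cycle prevention conditions, the approximation scheme comes down to the clipping lemma and the recursion~\eqref{eq:table}. A run takes $O(mn^2/\varepsilon^2)$ steps, whereas a direct implementation of one test in~\cite{SS} takes $O(mn^3/\varepsilon^2)$.

Condition~II entered only through~\eqref{eq:rate} in the proof of Lemma~\ref{lem:cycles}. Theorem~\ref{thm:main} thus remains true if the condition is replaced by~\eqref{eq:rate}, which involves no derivatives and concerns only cycles that gain charge. Without such a condition an optimal path may be very long, and our bound on the rounding error no longer applies. We leave open whether Condition~I alone permits an approximation scheme that outputs its path in compressed form.

\end{document}
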